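# The Optimal Sample Complexity of Divide-and-Conquer Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In divide-and-conquer (DC) ridge regression, $n$ samples are split at random among $m$ machines and the local solutions are averaged. Wang (2019) bounded the test error of this average by $1+\epsilon$ times the in-sample risk of the full-data solution, using $\tilde\Theta(m^2L/\epsilon^2+\mu^0dm+\tau d/\epsilon^2)$ samples. Here $L$ is the ridge coherence times the effective dimension, and $\mu^0,\tau$ are coherence parameters.

Under the same assumptions, we reduce the first term to $mL/\epsilon$ and the second to $mL$. We prove that the resulting sample complexity is optimal up to an absolute constant, logarithms included. When the first term dominates and $L$ is large, the threshold is exactly $(2+o(1))mL/\epsilon$. We also prove a relative-error bound that does not involve $d$ and therefore covers kernel ridge regression.

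## Introduction

This paper determines how many samples are needed for one-shot averaging to match centralized ridge regression. Given features $X=[x_1,\dots,x_n]^T\in\mathbb R^{n\times d}$ and noisy responses $y$ with mean $Xw_0$, the empirical risk minimization (ERM) solution is
$$w_{\rm erm}=\operatorname*{argmin}_w\ \tfrac1n\|Xw-y\|^2+\gamma\|w\|^2,\qquad\gamma>0.\tag{1}$$
When the rows are stored on different machines, solving (1) takes repeated communication or the transmission of $d\times d$ matrices. The DC method (Zhang, Duchi, and Wainwright 2013; 2015) sends one vector per machine, namely its local solution, and outputs the average $w_{\rm dc}$.

### Main Results

For a fresh feature vector $x'$, the prediction error and the in-sample risk of the DC solution are
$$P_{\rm dc}=\mathbb E_{x',y}\big[((w_{\rm dc}-w_0)^Tx')^2\big],\qquad R_{\rm dc}=\tfrac1n\mathbb E_y\|X(w_{\rm dc}-w_0)\|^2.$$
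Both depend on $X$ and the partition. We define $P_{\rm erm}$ and $R_{\rm erm}$ likewise. Our question is: *how large must $n$ be for*
$$P_{\rm dc}\le(1+\epsilon)R_{\rm erm}\tag{2}$$
*to hold with high probability, whatever $w_0$ and the noise level are?* We answer it with matching upper and lower bounds.

### Our Contributions

First, we replace the factor $m^2/\epsilon^2$ of Wang (2019) by $m/\epsilon$, and we no longer need each machine to hold more than $d$ samples. Second, we show that every term of the new bound is necessary, as is its leading constant $2$. Third, we give a dimension-free bound for kernel methods, a problem left open in that paper.

### Paper Organization

The next two sections set up the model, state the results, and discuss earlier work. The three sections after them treat the in-sample risk, generalization, and optimality.

## Notation and Model Assumptions

### Notation

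We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|u\|_A^2=u^TAu$, and $\preceq$ for the semidefinite order. The letter $C$ denotes sufficiently large absolute constants. Let
$$\widehat M=\tfrac1nX^TX,\qquad M=\mathbb E[xx^T],\qquad H=\widehat M+\gamma I,\qquad H_*=M+\gamma I.$$

Table 1: Complexity parameters. The suprema are essential suprema over the feature distribution.

| | Empirical | Population |
|---|---|---|
| effective dimension | $D=\operatorname{tr}(\widehat MH^{-1})$ | $D_*=\operatorname{tr}(MH_*^{-1})$ |
| ridge leverage | $L=\max_jx_j^TH^{-1}x_j$ | $L_*=\sup x^TH_*^{-1}x$ |
| leverage | $K=\max_jx_j^T\widehat M^\dagger x_j$ | $K_*=\sup x^TM^{-1}x$ |

In the notation of Wang (2019), $D=d^\gamma_{\rm eff}$, $L=\mu^\gamma d^\gamma_{\rm eff}$, $K=\mu^0d$, and $K_*=\tau d$. We always have $D\le L\le K$. Whenever $K_*$ appears, $M$ is assumed invertible. We ignore the case $X=0$, in which the two solutions coincide.

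### Model Assumptions

Training and test features are i.i.d., and $y_j=w_0^Tx_j+\xi_j$. Given the features and the partition, the $\xi_j$ are independent with mean $0$ and variance $\sigma^2$.

There are $m\ge2$ machines, and $s=n/m$ is an integer. Machine $i$ receives the block $B_i=\{\pi(k):(i-1)s<k\le is\}$, where $\pi$ is a uniform permutation of $[n]$ independent of the features. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$.

## Main Results and Comparisons

### Divide-and-Conquer Method for Ridge Regression

With $\widehat M_i=\frac1s\sum_{j\in B_i}x_jx_j^T$, the local solutions and their average are
$$w_i=(\widehat M_i+\gamma I)^{-1}\frac1s\sum_{j\in B_i}y_jx_j,\qquad w_{\rm dc}=\frac1m\sum_{i=1}^mw_i.$$

### Summary of Main Results

For any $\rho\in(0,1]$, Theorem 9 gives (2) with failure probability $\delta$ when
$$n\ \ge\ (2+\rho)\frac{mL}{\epsilon}+\frac C{\rho^3}\Big(mL\log\frac{m(1+D)}\delta+\frac{K_*}{\epsilon^2}\log\frac d\delta\Big).\tag{3}$$
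A single event covers all $w_0$, all $\sigma$, and all regularization parameters $\gamma'\ge\gamma$. Theorem 12 shows that (3) is optimal.

The last term of (3) is the cost of comparing a test error with an in-sample risk. Theorem 11 removes it by using $P_{\rm erm}$ as the benchmark. For fixed $w_0,\sigma,\delta$, and in any dimension, $\tilde O(mL_*/\epsilon)$ samples give $P_{\rm dc}\le(1+\epsilon)P_{\rm erm}$.

### Related Works

The closest result is that of Wang (2019), which builds on the in-sample analysis of Wang, Gittens, and Mahoney (2018). Its condition for (2) is of order
$$\frac{m^2L}{\epsilon^2}\log\frac{mD}\delta+mK\log\frac{md}\delta+\frac{K_*}{\epsilon^2}\log\frac d\delta .$$
Its first term permits about $\epsilon\sqrt{n/L}$ machines, whereas ours permits about $\epsilon n/(2L)$. The proofs of Theorems 4 and 5 there square a semidefinite inequality, a step that is not valid for general matrices. We do not use those theorems. We do follow that paper in passing from $R_{\rm dc}$ to $P_{\rm dc}$.

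Zhang, Duchi, and Wainwright (2015) and Lin, Guo, and Zhou (2017) proved optimal rates for kernel DC, and Liu, Shang, and Cheng (2018) studied the largest admissible $m$ for particular kernels. These results concern rates up to constant factors. Hsu, Kakade, and Zhang (2014) and Cheng and Montanari (2024) gave multiplicative finite-sample bounds for a single ridge fit, the latter under concentration assumptions on the features.

Rosenblatt and Nadler (2016), Dobriban and Sheng (2020; 2021), and Ramchandran and Mukherjee (2026) computed the risk of averaging in asymptotic regimes. Yang et al. (2026) expressed the loss of averaged least squares through the block Gram matrices and evaluated it for Gaussian features. For least squares, this literature already exhibits a relative loss of order $md/n$. Our bound establishes the corresponding ridge scaling $mL/n$ in finite samples, uniformly in $w_0$, with leverage as the only assumption on the design.

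The cancellation of first-order errors in an average of inverse Hessians was used by Wang, Gittens, and Mahoney (2018) and Wang et al. (2018). The remaining term is the inversion bias, studied for row sampling by Niu et al. (2025; 2026). We show that this term also controls the covariance of $w_{\rm dc}$, and we bound it with a sharp constant.

## Analysis of the In-Sample Risk

In this section $X$ is fixed and arbitrary, and only the partition is random. The goal is Theorem 7.

### Analysis via Random Matrix Theories

Lemma 1 is a variant of the classical comparison between sampling with and without replacement (Hoeffding 1963; Luh and Pippenger 2011).

**Lemma 1.** *Let $1\le N\le n$. One can couple $\pi$ with i.i.d. uniform indices $J_1,\dots,J_N\in[n]$ so that, for some $c\in[1-\frac N{2n},1]$, all vectors $z_1,\dots,z_n$, and all $k\le N$,*
$$\mathbb E[z_{J_k}\mid\pi]=c\,z_{\pi(k)}+\frac{1-c}N\sum_{l\le N}z_{\pi(l)}.$$

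*Proof.* Independently of $\pi$, draw i.i.d. uniform $I_1,\dots,I_N\in[n]$ and group the positions that have equal values. Choose a uniform representative from each group. Let $\phi(k)$ represent the group of $k$, and put $J_k=\pi(\phi(k))$.

Given the groups, $J$ assigns them uniformly random distinct values, as $I$ does. So $J$ has the law of $I$. For $l\ne k$, the probability $p$ that $\phi(k)=l$ does not depend on $(k,l)$ and is at most $\frac1n\cdot\frac12$. Take $c=1-Np$. □

Lemma 2 is a Bernstein inequality in the semidefinite order. Its scalar form (5) is a version of the known intrinsic-dimension inequality (Minsker 2017; Tropp 2015). The moment estimate is in the spirit of Buchholz (2001). The statement and proof also apply to Hilbert–Schmidt operators when $\operatorname{tr}V<\infty$.

**Lemma 2.** *Let $Z$ be a mean-zero random matrix and $V=\mathbb E Z^TZ$. Assume $\|Z\|\le b$, $\|V\|\le v$, and $\|\mathbb EZZ^T\|\le v$. Let $S$ be the sum of $s$ independent copies of $Z$, let $|S|=(S^TS)^{1/2}$, and let $\omega(t)=\min\{\frac{t^2}{4sv},\frac t{2b}\}$. For $t>0$, the spectral projection of $|S|$ onto $[t,\infty)$ satisfies*
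$$\mathbb E\,\mathbf 1[|S|\ge t]\preceq\frac2{e^{\omega(t)}-1}\cdot\frac Vv.\tag{4}$$
*Moreover,*
$$\mathbb P\{\|S\|\ge t\}\le\frac{2\operatorname{tr}V/v}{e^{\omega(t)}-1}.\tag{5}$$
*If $Z$ is uniform on a finite list, (5) also holds for $s$ draws without replacement.*

*Proof.* Fix a vector $\psi$ and an integer $p\ge1$. Expand $\psi^T\mathbb E(S^TS)^p\psi$ into terms
$$\psi^T\,\mathbb E\big[Z_{k_{2p}}^TZ_{k_{2p-1}}\cdots Z_{k_2}^TZ_{k_1}\big]\psi .$$
A term vanishes if some index occurs only once. Otherwise, apply the factors to $\psi$ from right to left, and integrate out each $Z_k$ just after its last occurrence. Let $f$ be the current random vector and $Z'\in\{Z_k,Z_k^T\}$ the next factor. The $L^2$ norm of $f$ is multiplied by at most:

- $\sqrt v$ at the first occurrence of $k$, because $Z'$ is independent of $f$;
- $b$ at an intermediate occurrence;
- $\sqrt v$ at the last occurrence, because $|\mathbb E_{Z_k}u^TZ'f|^2\le\mathbb E\|Z'^Tu\|^2\cdot\mathbb E_{Z_k}\|f\|^2$ for every vector $u$.

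The rightmost factor contributes $(\psi^TV\psi)^{1/2}$. So does the leftmost, on taking $u=\psi$. Hence a term with $q$ distinct indices is at most $(\psi^TV\psi/v)\,v^qb^{2p-2q}$.

Each partition of $[2p]$ into $q$ classes accounts for at most $s^q$ terms. Therefore $\mathbb E(S^TS)^p\preceq c_{2p}V/v$, where $c_k$ is the sum of $\prod_{A\in\mathcal P}sv\,b^{|A|-2}$ over the partitions $\mathcal P$ of $[k]$ without singletons. By the exponential formula, for $0\le\theta\le1/b$,
$$1+\sum_{k\ge1}\frac{c_k\theta^k}{k!}=\exp\Big(\frac{sv}{b^2}(e^{\theta b}-1-\theta b)\Big)\le e^{sv\theta^2}.$$
Thus $\mathbb E\cosh(\theta|S|)-I\preceq(e^{sv\theta^2}-1)V/v$.

Choose $\theta=\min\{\frac t{2sv},\frac1b\}$ and write $\omega=\omega(t)$, so that $\theta t=2\omega$ and $sv\theta^2\le\omega$. Then (4) follows from
$$\mathbf 1[|S|\ge t]\preceq\frac{\cosh(\theta|S|)-I}{\cosh2\omega-1},\qquad\frac{e^\omega-1}{\cosh2\omega-1}\le\frac2{e^\omega-1}.$$
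For (5), apply Markov's inequality to $\cosh(\theta\|S\|)-1$, which is at most $\operatorname{tr}(\cosh(\theta|S|)-I)$. The former function is convex in $S$. Lemma 1 with $N=s$ expresses the sum without replacement as a conditional expectation of the independent sum, so Jensen's inequality gives the last claim. □

We will use one special case repeatedly. Suppose $\|a\|^2\le\ell$ and $\mathbb Eaa^T\preceq I$. Then $Z=aa^T-\mathbb Eaa^T$ has $V\preceq\ell\,\mathbb Eaa^T$, and we may take $v=b=\ell$. By (5), the average of $s$ draws of $aa^T$ is within $\eta\le1$ of its mean, with probability at least $1-\delta$, if
$$s\ge4\ell\eta^{-2}\log\big(1+2\,\mathbb E\|a\|^2/\delta\big).\tag{6}$$

Lemma 3 bounds the mean square of the block errors. Its leading term carries no logarithm.

**Lemma 3.** *Let $Z_1,\dots,Z_n$ be matrices with sum zero, and suppose a uniformly chosen one satisfies the hypotheses of Lemma 2 with $\|V\|\le v_0\le v$. Put $S_i=\sum_{j\in B_i}Z_j$ and $r=1+\operatorname{tr}V/v_0$. Let $\eta\in(0,\frac12]$ and assume*
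$$\Lambda:=\frac{sv}{b^2}\ge2\log\frac{m(1+\operatorname{tr}V/v)}\delta .$$
*Then, with probability at least $1-\delta$,*
$$\Big\|\frac1{ms^2}\sum_{i=1}^mS_i^TS_i\Big\|\le\frac1n\Big[(1+4\eta)mv_0+\frac{512\,v}{\eta^2}\log\frac{er}\delta\Big].$$

*Proof.* Rescale so that $sv=1$. Put $U=V/v$, $\kappa=v_0/v$, $\theta=\eta/128$, and $g=\max\{1,\lfloor\eta m\rfloor\}\ge\eta m/2$. Lemma 1 with $N=gs$ couples $S_1,\dots,S_g$ with independent sums $\tilde S_1,\dots,\tilde S_g$ drawn with replacement.

*Step 1: independent blocks.* Write $\tilde S_i^T\tilde S_i=Y_i+Y_i'$, where $Y_i$ keeps the eigenvalues that are at most $4\Lambda$. Note that $\omega(\sqrt t)$ equals $t/4$ for $t\le4\Lambda$ and $\sqrt{\Lambda t}/2$ for larger $t$. For $\varphi(t)=e^{t/8}-1-t/8$, integrating (4) gives
$$\mathbb E\varphi(Y_i)\preceq\int_0^\infty\frac{2\varphi'(t)}{e^{t/4}-1}\,dt\cdot U=(2\log2)\,U\preceq2U.$$
Since $\Lambda\ge1$, it also gives
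$$\mathbb E\operatorname{tr}Y_i'\le\Big(16\Lambda e^{-\Lambda}+\int_{4\Lambda}^\infty4e^{-\sqrt{\Lambda t}/2}dt\Big)\operatorname{tr}U\le80e^{-\Lambda/2}\operatorname{tr}U\le\frac{80\delta}m.$$
We have $\mathbb EY_i\preceq U$ and $e^{\theta t}-1-\theta t\le(\eta/16)^2\varphi(t)$ for $t\ge0$. Hence
$$\log\mathbb Ee^{\theta Y_i}\preceq\mathbb Ee^{\theta Y_i}-I\preceq\theta(1+\eta)U.$$
Independent symmetric matrices $A_i$ satisfy $\mathbb E\operatorname{tr}\exp(\sum A_i)\le\operatorname{tr}\exp(\sum\log\mathbb Ee^{A_i})$ (Tropp 2015, Lemma 3.5.1). Subtracting $\operatorname{tr}I$, and using convexity of the exponential together with $0\preceq U\preceq\kappa I$, we obtain
$$\mathbb Ee^{\theta\|\sum_{i\le g}Y_i\|}\le1+\operatorname{tr}\big(e^{g\theta(1+\eta)U}-I\big)\le r\,e^{g\theta(1+\eta)\kappa}.$$
Let $u=g\theta(1+\eta)\kappa+\log(r/\delta)$ and $\Phi(A)=(\theta\|A\|-u)_+$. Because $t_+\le e^{t-1}$,
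$$\mathbb E\,\Phi\Big(\sum_{i\le g}\tilde S_i^T\tilde S_i\Big)\le\frac\delta e+\theta g\,\frac{80\delta}m\le\delta.$$

*Step 2: the partition.* Let $\bar S=\frac1g\sum_{i\le g}S_i$. Lemma 1 gives $\mathbb E[\tilde S_i\mid\pi]=cS_i+(1-c)\bar S$. By Jensen's inequality,
$$\mathbb E\Big[\sum_{i\le g}\tilde S_i^T\tilde S_i\,\Big|\,\pi\Big]\succeq c^2\sum_{i\le g}S_i^TS_i+(1-c^2)g\,\bar S^T\bar S\succeq(1-\eta)\sum_{i\le g}S_i^TS_i.$$
The last step uses $\bar S=S_1$ if $g=1$, and $c\ge1-\eta/2$ otherwise.

The function $\Phi$ is convex and monotone on positive semidefinite matrices. Also, $\frac gm\sum_{i\le m}S_i^TS_i$ is the average of the sums over all sets of $g$ machines, and these sums are identically distributed. Consequently
$$\mathbb E\,\Phi\Big((1-\eta)\frac gm\sum_{i\le m}S_i^TS_i\Big)\le\delta.$$
By Markov's inequality, this value of $\Phi$ is below $1$ with probability at least $1-\delta$. In that case
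$$\Big\|\frac1m\sum_iS_i^TS_i\Big\|\le\frac{u+1}{(1-\eta)g\theta}\le(1+4\eta)\kappa+\frac{512}{\eta^2m}\log\frac{er}\delta.$$
Undoing the scaling proves the lemma. □

### Analysis via Bias-Variance Decomposition

Put $a_j=H^{-1/2}x_j$ and $h=\gamma H^{-1/2}w_0$, and define
$$T=\frac1n\sum_ja_ja_j^T,\qquad T_i=\frac1s\sum_{j\in B_i}a_ja_j^T,\qquad E_i=T_i-T,\qquad G_i=(I+E_i)^{-1}.$$
Then $\|a_j\|^2\le L$, $\operatorname{tr}T=D$, and $\Gamma:=I-T=\gamma H^{-1}\succ0$. Also $G_i=(T_i+\Gamma)^{-1}\succ0$.

Since $\sum_iE_i=0$ and $G_i=I-E_i+E_iG_iE_i$,
$$Q:=\frac1m\sum_iG_i-I=\frac1m\sum_iE_iG_iE_i\succeq0.\tag{7}$$
We also write $\Delta=\frac1m\sum_iE_i^2$ and $\Sigma=\frac1m\sum_iG_iT_iG_i$. The three statements of this subsection hold for every partition into equal blocks.

**Lemma 4 (Bias-Variance Decomposition).** *Over the noise, $H^{1/2}(w_{\rm erm}-w_0)$ has mean $-h$ and covariance $\frac{\sigma^2}nT$. The vector $H^{1/2}(w_{\rm dc}-w_0)$ has mean $-(I+Q)h$ and covariance $\frac{\sigma^2}n\Sigma$. Hence*
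$$\mathcal R_{\rm erm}(W)=\|h\|_W^2+\tfrac{\sigma^2}n\operatorname{tr}(WT),\qquad\mathcal R_{\rm dc}(W)=\|h+Qh\|_W^2+\tfrac{\sigma^2}n\operatorname{tr}(W\Sigma)$$
*are the in-sample risks when $W=T$, and the prediction errors when $W=H^{-1/2}MH^{-1/2}$.*

*Proof.* The formula for $w_i$ gives $H^{1/2}(w_i-w_0)=G_i\big(-h+\frac1s\sum_{j\in B_i}\xi_ja_j\big)$. Average over $i$ and use independence of the noise. The ERM solution is the case of a single block. □

For $W=T$, we denote the two summands by $\mathsf{bias}^2$ and $\mathsf{var}$.

**Theorem 5 (Analysis of Bias).** *If $Q\preceq\alpha I$ and $Q\preceq\beta T$, then $\mathsf{bias}_{\rm dc}\le(1+\sqrt{\alpha\beta})\,\mathsf{bias}_{\rm erm}$.*

*Proof.* We have $\|Qh\|_T^2\le h^TQ^2h\le\alpha\,h^TQh\le\alpha\beta\|h\|_T^2$. Apply the triangle inequality. □

**Theorem 6 (Analysis of Variance).** *We have $\Sigma\preceq T+TQT$. In particular, $\operatorname{Cov}(w_{\rm dc})\preceq(1+\|Q\|)\operatorname{Cov}(w_{\rm erm})$.*

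*Proof.* Since $T_i=G_i^{-1}-\Gamma$, we have $G_iT_iG_i=G_i-G_i\Gamma G_i$. The map $G\mapsto\|G\psi\|_\Gamma^2$ is convex for every $\psi$. Therefore
$$\Sigma\preceq(I+Q)-(I+Q)\Gamma(I+Q)=T+TQT-\Gamma Q\Gamma-Q\Gamma Q\preceq T+TQT.$$
Finally, $TQT\preceq\|Q\|T^2\preceq\|Q\|T$. □

### Main Theorem

**Theorem 7 (In-Sample Risk).** *Let $\eta\in(0,\frac12]$ and $s\ge C\eta^{-2}L\log\frac{m(1+D)}\delta$. Define*
$$\alpha=\frac{(1+10\eta)mL+C\eta^{-2}L\log\frac{1+D}\delta}n,\qquad\beta=\min\Big\{3,\ \frac{(1+10\eta)mL+C\eta^{-2}K\log\frac d\delta}n\Big\}.$$
*With probability at least $1-\delta$, the following hold for all $w_0$, all $\sigma$, and all regularization parameters $\gamma'\ge\gamma$:*
$$\mathsf{bias}_{\rm dc}\le(1+\sqrt{\alpha\beta})\,\mathsf{bias}_{\rm erm},\qquad\operatorname{Cov}(w_{\rm dc})\preceq(1+\alpha)\operatorname{Cov}(w_{\rm erm}),\qquad R_{\rm dc}\le(1+\beta)^2R_{\rm erm}.$$

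*Proof.* We use three events, each with failure probability $\delta/3$.

First, (6) and a union bound give $\max_i\|E_i\|\le\eta$. By (7), $Q\preceq\Delta/(1-\eta)$. Moreover $\Delta=\frac1m\sum_iT_i^2-T^2\preceq\frac32T$, so $Q\preceq3T$.

Second, apply Lemma 3 to $Z_j=a_ja_j^T-T$. Here $v_0=v=b=L$, $\operatorname{tr}V\le LD$, and $\Lambda=s/L$. The lemma bounds $\|\Delta\|$. Since $\frac{1+4\eta}{1-\eta}\le1+10\eta$, we get $Q\preceq\alpha I$.

Third, let $u_j=T^{\dagger/2}a_j$, so that $\|u_j\|^2=x_j^T\widehat M^\dagger x_j\le K$ and $\frac1n\sum_ju_ju_j^T\preceq I$. Consider $Z_j=(a_ja_j^T-T)T^{\dagger/2}$, which is $a_ju_j^T$ minus its mean. Centering decreases second moments, so
$$V\preceq LI,\qquad\tfrac1n\sum_jZ_jZ_j^T\preceq KT,\qquad\operatorname{tr}V\le\min\{Ld,KD\},\qquad\|Z_j\|\le2\sqrt{LK}.$$
Lemma 3 applies with $v_0=L$, $v=K$, and $\Lambda=s/(4L)$. Its hypothesis involves neither $K$ nor $d$, because $\operatorname{tr}V/v\le D$. It bounds $\|T^{\dagger/2}\Delta T^{\dagger/2}\|$. The range of $\Delta$ lies in that of $T$, so $Q\preceq\beta T$.

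Theorems 5 and 6 give the first two claims. Since $Q\preceq\beta T\preceq\beta I$, they also apply with $\beta$ in place of $\alpha$, which gives the third.

Finally, let $\Theta=\frac1m\sum_i(\widehat M_i-\widehat M)H^{-1}(\widehat M_i-\widehat M)$. For fixed numbers $\alpha_0,\beta_0$, the three events read
$$-\eta H\preceq\widehat M_i-\widehat M\preceq\eta H\ \text{ for all }i,\qquad\Theta\preceq\alpha_0H,\qquad\Theta\preceq\beta_0\widehat M.$$
Increasing $\gamma$ increases $H$ and decreases $\Theta$, so all three persist for $\gamma'\ge\gamma$. □

## Analysis of Generalization

We now let $X$ be random. We first prove (3) and then turn to infinite dimensions.

### Convergence of the Second Moments

The following fact is, up to constants, Theorem 7 of Wang (2019).

**Lemma 8.** *Let $\zeta\in(0,\frac12]$ and $n\ge4K_*\zeta^{-2}\log(1+2d/\delta)$. With probability at least $1-\delta$, $(1-\zeta)M\preceq\widehat M\preceq(1+\zeta)M$.*

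*Proof.* Apply (6) to $n$ draws of $M^{-1/2}x$. □

On this event $H\succeq(1-\zeta)H_*$, and therefore
$$P_{\rm dc}\le\frac{R_{\rm dc}}{1-\zeta},\qquad K\le2K_*,\qquad L\le\frac{L_*}{1-\zeta},\qquad D\le3D_*.\tag{8}$$

### Main Theorem

**Theorem 9.** *Let $\rho\in(0,1]$. Outside an event of probability $\delta$, condition (3) implies $P_{\rm dc}\le(1+\epsilon)R_{\rm erm}$ for all $w_0$, all $\sigma$, and all regularization parameters $\gamma'\ge\gamma$. The same holds with $(L_*,D_*)$ in place of $(L,D)$ in (3).*

*Proof.* Let $\eta=\rho/100$. We may assume that $n$ is at least the last term of (3), which is deterministic. Apply Lemma 8 with $\zeta=\eta\epsilon$ and failure probability $\delta/2$. Then, conditionally on any $X$ in that event for which (3) holds, apply Theorem 7 with failure probability $\delta/2$.

For $C$ large, either version of (3), together with (8), gives the hypothesis of Theorem 7. It also makes the term of $\beta$ containing $K$ at most $\eta\epsilon$, and it gives
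$$\frac{mL}n\le\min\Big\{\frac\eta2,\ \frac\epsilon{(2+100\eta)(1-\eta)}\Big\}.$$
For $\eta\le0.01$ we have $\frac{1+10\eta}{(1+50\eta)(1-\eta)}\le1-25\eta$. Hence $\beta\le2\eta$ and $2\beta\le(1-23\eta)\epsilon$. It follows that
$$(1+\beta)^2\le1+2\beta(1+\eta)\le1+(1-2\eta)\epsilon\le(1+\epsilon)(1-\eta\epsilon).$$
Combine this with $P_{\rm dc}\le(1+\beta)^2R_{\rm erm}/(1-\eta\epsilon)$. □

### Extension to Kernel Ridge Regression

For a fixed $w_0$ and $\sigma$, it is enough to control one linear functional of $\Delta$.

**Lemma 10.** *Fix $X$ and a finite-rank $A\succeq0$. With probability at least $1-\delta$,*
$$\operatorname{tr}(A\Delta)\le4\big(1+\sqrt{\log(1/\delta)}\big)^2\,\frac Ls\operatorname{tr}(AT).$$

*Proof.* Regard $f_j=a_ja_j^TA^{1/2}$ as a vector with the Frobenius norm. Then $\nu^2:=\sum_j\|f_j\|^2\le nL\operatorname{tr}(AT)$. Let $z_k=e_{\lceil k/s\rceil}-\frac1m\mathbf 1\in\mathbb R^m$ and $F=\sum_jz_{\pi^{-1}(j)}\otimes f_j$. The $i$-th component of $F$ is $sE_iA^{1/2}$, so $\|F\|^2=ns\operatorname{tr}(A\Delta)$.

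Apply Lemma 1 to $\pi^{-1}$ with $N=n$. Since $\sum_kz_k=0$, the independent sum $\tilde F=\sum_jz_{J_j}\otimes f_j$ satisfies $\mathbb E[\tilde F\mid\pi]=cF$ with $c\ge\frac12$. We have $\mathbb E\|\tilde F\|\le\nu$, and changing $J_j$ changes $\|\tilde F\|$ by at most $\sqrt2\|f_j\|$. Jensen's inequality and the bounded-differences inequality (McDiarmid 1989) give, for $\theta>0$,
$$\mathbb Ee^{\theta\|F\|/2}\le\mathbb Ee^{\theta\|\tilde F\|}\le\exp\Big(\theta\nu+\frac{\theta^2}8\sum_j2\|f_j\|^2\Big)=e^{\theta\nu+\theta^2\nu^2/4}.$$
Thus $\|F\|\le2\nu(1+\sqrt{\log(1/\delta)})$ with probability at least $1-\delta$. □

**Theorem 11 (Dimension-Free Bound).** *Let the features lie in a separable Hilbert space, with $\mathbb E\|x\|^2<\infty$. Fix $w_0$ and $\sigma$, and assume*
$$n\ge CmL_*\Big(\frac1\epsilon\log\frac1\delta+\log\frac{m(1+D_*)}\delta\Big).\tag{9}$$
*Then, with probability at least $1-\delta$,*
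$$R_{\rm dc}\le(1+\epsilon)R_{\rm erm},\qquad P_{\rm dc}\le(1+\epsilon)P_{\rm erm}+\epsilon\,\mathsf{bias}_{\rm erm}^2.$$
*If (9) holds with $\epsilon\delta$ in place of $\epsilon$, then $P_{\rm dc}\le(1+\epsilon)P_{\rm erm}$ with probability at least $1-\delta$.*

For a kernel $k$ we have $D_*\le L_*\le\sup_xk(x,x)/\gamma$, so the theorem covers every bounded kernel.

*Proof.* We discard a bounded number of events of probability $\delta$; rescaling $\delta$ only changes $C$. Lemma 4 and Theorem 6 hold unchanged in Hilbert space.

By (6) applied to $H_*^{-1/2}x$, we have $H\succeq\frac12H_*$. Hence $L\le2L_*$ and, by Markov's inequality, $D\le2\operatorname{tr}(\widehat MH_*^{-1})\le2D_*/\delta$. Both choices of $W$ in Lemma 4 satisfy $\|W\|\le2$. Condition on such an $X$. By (6), $\max_i\|E_i\|\le\frac12$, so $Q\preceq2\Delta\preceq\frac12I$.

We have $2h^TWQh\le\|Wh\|_Q^2+\|h\|_Q^2$ and $\|Qh\|_W^2\le\|h\|_Q^2$. With Theorem 6, these give
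$$\mathcal R_{\rm dc}(W)-\mathcal R_{\rm erm}(W)\le\operatorname{tr}(AQ),\qquad A=Whh^TW+2hh^T+\tfrac{\sigma^2}nTWT.$$
The operator $A$ does not depend on the partition, and $\operatorname{tr}(AT)\le2\mathcal R_{\rm erm}(W)+2\,\mathsf{bias}_{\rm erm}^2$. By Lemma 10 and (9), $\operatorname{tr}(AQ)\le\frac\epsilon4\operatorname{tr}(AT)$. The two choices of $W$ give the first two claims.

For the last claim, let $u=\gamma H^{-1}w_0$ and $u_*=\gamma H_*^{-1}w_0$. Then $\mathsf{bias}_{\rm erm}=\|u\|_{\widehat M}$, $P_{\rm erm}\ge\|u\|_M^2$, and $H(u_*-u)=(\widehat M-M)u_*$. Independence gives
$$\mathbb E\|H_*^{-1/2}(\widehat M-M)u_*\|^2\le\frac{L_*}n\|u_*\|_M^2.$$
The strengthened condition implies $n\ge16L_*/\delta$. Two applications of Markov's inequality, with $H\succeq\frac12H_*$, give
$$\|u-u_*\|_H^2\le\tfrac18\|u_*\|_M^2,\qquad\|u_*\|_{\widehat M}^2\le\|u_*\|_M^2/\delta.$$
Since $M\preceq2H$, we get $\|u\|_M\ge\frac12\|u_*\|_M$. Since $\widehat M\preceq H$, we get $\|u\|_{\widehat M}\le(\delta^{-1/2}+\frac12)\|u_*\|_M$. Hence $\mathsf{bias}_{\rm erm}^2\le9P_{\rm erm}/\delta$. Now use the second claim with accuracy $\epsilon\delta/10$. □

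## Analysis of Optimality

Fix integers $1\le D_0\le d_0$ and reals $L_0\ge\max\{2,D_0\}$ and $K_0\ge\max\{L_0,d_0\}$. Consider all pairs of a feature distribution and a parameter $\gamma>0$ such that
$$d\le d_0,\qquad D_*\le D_0,\qquad L_*\le L_0,\qquad K_*\le K_0.$$
We say that a multiple $n$ of $m$ *suffices* if, for every such pair, with probability at least $1-\delta$, (2) holds for all $w_0$ and $\sigma$. Define
$$\Psi_1=\frac{mL_0}\epsilon,\qquad\Psi_2=mL_0\log\frac{mD_0}\delta,\qquad\Psi_3=\frac{K_0}{\epsilon^2}\log\frac{d_0}\delta,\qquad\Psi=\Psi_1+\Psi_2+\Psi_3.$$

**Theorem 12.** *Let $\epsilon\le\frac14$ and $\delta\le\frac1{50}$.*

*(a) Every $n\ge C\Psi$ suffices, and no $n\le\Psi/3100$ does.*

*(b) Fix $\rho\in(0,1)$. Along any sequence of parameters with $L_0\to\infty$ and $\Psi_2+\Psi_3=o(\Psi_1)$, eventually every $n\ge(2+\rho)\Psi_1$ suffices and no $n\le(2-\rho)\Psi_1$ does.*

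*Proof.* The sufficiency statements follow from Theorem 9, used with $\rho/2$ in (b).

For $\ell\ge k$, let $\mathcal D(k,\ell)$ be the law on $\mathbb R^k$ that puts mass $1/\ell$ on each $\sqrt\ell\,e_t$ and the remaining mass on $0$. It has $M=I$, $K_*=\ell$, $L_*=\frac\ell{1+\gamma}$, and $D_*=\frac k{1+\gamma}$. The matrices $\widehat M_i$ are diagonal and independent. We take $\sigma=0$.

Multinomial counts $N_t$ satisfy $\mathbb P\{N_t>u\text{ for all }t\}\le\prod_t\mathbb P\{N_t>u\}$ (Joag-Dev and Proschan 1983). We combine this with $1-(1-q)^k\ge\frac12\min\{1,kq\}$. If $n\le\Psi/3100$, one of the following three cases holds.

*Case 1: $n\le\Psi_3/80$.* Use $\mathcal D(d_0,K_0)$ and $\gamma=2K_0/\epsilon$. For $w_0=e_t$,
$$P_{\rm dc}\ge\Big(\frac\gamma{\gamma+K_0}\Big)^2\ge1-\epsilon,\qquad R_{\rm erm}\le\widehat M_{tt}.$$
So (2) fails if $\widehat M_{tt}\le1-2\epsilon$. This event has probability $q=\mathbb P\{\mathrm{Bin}(n,p)\le np'\}$, where $p=1/K_0$ and $p'=(1-2\epsilon)p$.

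A binomial variable with $n$ trials and success probability above $1/n$ is at least its mean with probability above $\frac14$ (Greenberg and Mohri 2014). Applying this to the number of failures gives $\mathbb P\{\mathrm{Bin}(n,p')\le np'\}\ge\frac14$. Cauchy–Schwarz applied to the likelihood ratio yields
$$\tfrac1{16}\le q\Big(1+\frac{(p-p')^2}{p(1-p)}\Big)^n\le q\,e^{8\epsilon^2np}\le q\,(d_0/\delta)^{1/10}.$$
Thus $d_0q\ge\delta^{1/10}/16>2\delta$, and (2) fails for some $t$ with probability above $\delta$.

*Case 2: $n\le\Psi_2/4$.* Use $\mathcal D(D_0,L_0)$, $w_0=\mathbf 1$, and $\gamma\le1/(D_0m^2)$. Always $R_{\rm erm}\le\gamma D_0/4$. If some machine receives no sample in some direction, then $P_{\rm dc}\ge1/m^2$ and (2) fails.

A given machine misses a given direction with probability $q=(1-1/L_0)^s\ge e^{-2s/L_0}\ge\sqrt{\delta/(mD_0)}$. So $mD_0q>2\delta$, and the failure probability exceeds $\delta$.

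*Case 3: $\max\{\Psi_3/80,\Psi_2/4\}<n\le\Psi_1/3000$.* With $\lambda=s/L_0$, these inequalities imply
$$1\le\lambda\le\frac1{3000\epsilon},\qquad\frac{L_0}n\le25\epsilon^2,\qquad m\ge480.$$
Use $\mathcal D(1,L_0)$ and $w_0=1$. The scalars $Y_i=\widehat M_i$ are i.i.d. with law $\mathrm{Bin}(s,1/L_0)/\lambda$. Let $\bar Y$ be their average. If some $Y_i=0$, then (2) fails as in Case 2. Otherwise,
$$\lim_{\gamma\to0}\frac{P_{\rm dc}}{R_{\rm erm}}=\bar Y\,\Omega^2\ge\Omega,\qquad\Omega:=\frac1m\sum_i\frac1{Y_i}=2-\bar Y+\frac1m\sum_i\frac{(Y_i-1)^2}{Y_i},\tag{10}$$
because $\bar Y\Omega\ge1$. The sample space is finite, so one sufficiently small $\gamma$ makes (2) fail on every outcome where this limit exceeds $1+\epsilon$.

The binomial moment formulas give
$$\operatorname{Var}Y_i=\frac{1-1/L_0}\lambda\ge\frac1{2\lambda},\qquad\mathbb E(Y_i-1)^4\le5(\operatorname{Var}Y_i)^2.\tag{11}$$
By the Paley–Zygmund inequality, $|Y_i-1|\ge\frac1{2\sqrt\lambda}$ with probability at least $\frac1{20}$. For such an $i$, $(Y_i-1)^2/Y_i\ge\frac1{6\lambda}$. By Chebyshev's inequality, at least $m/40$ indices have this property, except with probability $80/m\le\frac16$. Also $\operatorname{Var}\bar Y\le L_0/n$, so $\bar Y\le1+10\epsilon$ except with probability $\frac14$. Hence, with probability above $\frac12$, either some $Y_i=0$ or
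$$\Omega\ge1-10\epsilon+\frac1{240\lambda}>1+\epsilon.$$
This proves (a).

For (b), part (a) lets us assume $\Psi_1/3100<n\le(2-\rho)\Psi_1$, so $\lambda$ is of order $1/\epsilon$. Use the distribution of Case 3. The hypothesis $\Psi_2+\Psi_3=o(\Psi_1)$ gives $\epsilon\log m\to0$ and $m\epsilon\to\infty$.

Chernoff's bound and a union bound give $\max_i|Y_i-1|=o_P(1)$. Chebyshev's inequality and (11) give $\bar Y=1+o_P(1/\lambda)$ and $\frac1m\sum_i(Y_i-1)^2=(1+o_P(1))/\lambda$. The limit in (10) is therefore
$$1+\frac{2+o_P(1)}\lambda .$$
Since $2/\lambda\ge2\epsilon/(2-\rho)$, (2) fails with probability tending to one. □

In the last example, $P_{\rm dc}/P_{\rm erm}$ and $R_{\rm dc}/R_{\rm erm}$ both tend to $(\bar Y\Omega)^2$ as $\gamma\to0$, and this quantity has the same expansion. So the term $mL_*/\epsilon$ is also necessary in Theorem 11.

## Conclusions and Future Work

We determined the sample complexity of the $1+\epsilon$ generalization bound for DC ridge regression, up to an absolute constant, in terms of leverage and effective dimension. To leading order, splitting the data inflates the risk by a relative amount of at most $2mL/n$, and the constant $2$ cannot be lowered. A relative-error bound with the same scaling holds for kernel ridge regression.

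Our lower bounds concern the plain average with a worst-case $\gamma$. They do not rule out gains from tuning the local penalties or the averaging weights. The optimal dependence on $\delta$ in Theorem 11 remains open, as does an extension to misspecified models.
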